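\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Existence Proof for\\ Sequential Cursed Equilibrium in Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Cohen and Li's theorem that every finite extensive game of perfect recall has a sequential cursed equilibrium. The proof applies Brouwer's theorem to an explicit map from forecasts to forecasts, and extends to partial cursedness.
\end{abstract}

\section{Introduction}

Equilibrium asks that strategies and beliefs fit together. Strategies give rise to beliefs, beliefs give rise to strategies, and an existence proof has to close the loop. In an extensive game, the trouble is that going around the loop can mean conditioning on an event of probability zero.

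Under \textbf{sequential cursed equilibrium (SCE)}, due to \citet{cohenli}, this trouble comes up twice. SCE carries the cursed equilibrium of \citet{eyster2005} over to extensive games. A player who must move at information set $I$ looks at how often the others take each action in plays that pass through $I$. The player imagines that they mix independently at those frequencies, and chooses the best plan given that $I$ has been reached. Thus we condition on $I$ once to obtain the frequencies, and again to evaluate plans.

A guessing game shows both problems. Player 1 chooses \textit{out}, \textit{left}, or \textit{right}. Unless the choice is \textit{out}, player 2 guesses which side was chosen, earning 1 if correct and 0 otherwise. If player 1 chooses \textit{left} and \textit{right} with probabilities $p$ and $q$, then player 2's forecast puts probability $p/(p+q)$ on \textit{left}. This has no limit as $p$ and $q$ vanish. In the other direction, an arbitrary forecast $(x_o,x_l,x_r)$ values the two guesses at $x_l/(x_l+x_r)$ and $x_r/(x_l+x_r)$. These are undefined when $x_o=1$.

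The second problem goes away if we do not divide. The numerators $x_l$ and $x_r$ are defined for every forecast, and they rank the guesses correctly whenever the ratios make sense. The first problem goes away if players make logit responses, since these are fully mixed. The whole loop is then a continuous function from a product of simplices to itself, so it has a fixed point. Letting the logit responses become exact yields an SCE, in any finite game of perfect recall.

The existence theorem is Theorem 2.4 of \citet{cohenli}, and theirs is the only earlier proof that we know of.\footnote{Recent work cites their paper with the date 2026. Our comparisons are with Appendix A.3 of the revised working paper.} In the manner of \citet{selten1975}, they put a floor $\varepsilon$ under the probability of every action. They show that a constrained best-response correspondence has a closed graph, apply Kakutani's theorem, and then carry constrained-optimal plans through the limit $\varepsilon\to0$. Our proof also takes a limit of fixed points, but it has no correspondence and no moving constraints, and each player's plan is constructed just once, at the limit. We retain one of their estimates, which shows that the conjecture held at $I$ reaches $I$ with positive probability, and we prove it below. Table~\ref{tab:compare} sets the two arguments side by side.

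\begin{table}[h]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{center}
\small
\begin{tabular}{l|ll}
 & Cohen and Li & This paper\\
\hline
Trembles & constrained strategy sets & logit formula\\
Fixed point & Kakutani, on strategies & Brouwer, on forecasts\\
Closed graph & Berge's maximum theorem & not needed\\
Optimality in the limit & Berge's maximum theorem & inequality \eqref{eq:logit}\\
Plans for own future play & a convergent sequence & chosen at the limit\\
Conjectures reach $I$ & bound along one path & the same bound
\end{tabular}
\end{center}
\end{table}

The tools are borrowed. Replacing best responses with a continuous map goes back to \citet{nash1951}. Logit fixed points and their limits come from \citet{mp1995,mp1998}, whose extensive-form version approximates the sequential equilibria of \citet{kreps1982}. That version values an action by the player's actual later behavior. We value it by the best continuation under the current forecast, because SCE players need not carry out their plans. Payoffs weighted by the probability that \textit{the others} lead play to a history are the counterfactual values used in regret minimization \citep{zinkevich2007}. Our contribution is to see that these devices, taken together, remove most of the work from the existence proof.

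We recall the definitions (Section~\ref{sec:def}), prove existence (Section~\ref{sec:exist}), and extend the result to partially cursed players (Section~\ref{sec:chi}). We then comment on the scope of the argument (Section~\ref{sec:discussion}). Two side results are proved in Appendix~\ref{app:proofs}.

\section{Definitions and results}

\subsection{Definition of sequential cursed equilibrium}\label{sec:def}

The definitions in this subsection are those of \citet{cohenli}. Fix a finite extensive game with histories $H$, players $N$, and nature $\lambda$. Player $n$ has information sets $\mathcal I_n$, and $\mathcal I_N\equiv\bigcup_{n\in N}\mathcal I_n$. The actions available at $I$ are $A(I)$, and a strategy $\sigma_n$ plays $a$ at $I$ with probability $\sigma_n(a,I)$. Nature has singleton information sets and a given fully mixed strategy $\sigma_\lambda$. A profile $\sigma=(\sigma_N,\sigma_\lambda)$ induces a distribution $\mu[\sigma]$ over \textbf{plays}, that is, paths from the root to a terminal history. Inside $\mu$, a history or set of histories stands for the event that the play meets it.

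A partition of the non-terminal histories is \textbf{valid} if it could serve as the information sets of a game of perfect recall on this tree. That is, nature's cells are singletons, and any two histories in one cell have the same active player, the same available actions, and the same list of cells visited and actions taken at that player's earlier moves. We assume perfect recall throughout, so the actual information sets form a valid partition.

The list grows with each move of the player, so no play meets a cell of a valid partition twice. Moreover, if some play meets $J\in\mathcal I_n$ and later meets $I\in\mathcal I_n$, then every play through $I$ meets $J$ first, and all of them take the same action there. We say that this action at $J$ \textbf{leads to} $I$.

\begin{proposition}[Cohen and Li]\label{prop:coarsest}
Every finite extensive game of perfect recall has a coarsest valid partition $\mathcal F$.
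\end{proposition}

This proposition is needed only to state the definition of SCE; for completeness, Appendix~\ref{app:coarsest} proves it. Let $F(J)$ be the cell of $\mathcal F$ that contains information set $J$.

Two information sets are \textbf{compatible} if some play meets both. A \textbf{partial strategy at $I$} specifies behavior, for one player or for nature, only at information sets compatible with $I$. It is \textbf{coarse} if it behaves alike at $J$ and $J'$ whenever $F(J)=F(J')$. A profile $\overline\sigma^I$ of partial strategies at $I$, including one for nature, determines the probability of each $h\in I$ and the expected payoff $u_n(h,\overline\sigma^I)$ from continuing at $h$. It is a \textbf{conjecture} if $\mu[\overline\sigma^I](I)>0$. For $I\in\mathcal I_n$, the component $\overline\sigma^I_n$ is the \textbf{self-conjecture}. An \textbf{assessment} consists of a strategy profile $\sigma_N$ and a conjecture $\overline\sigma^I$ for each $I\in\mathcal I_N$.

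\begin{definition}\label{def:plausible}
An assessment is \textbf{cursed-plausible} if the following hold for each $n\in N$ and $I\in\mathcal I_n$.
\begin{enumerate}
\item At each earlier information set of $n$, the self-conjecture $\overline\sigma^I_n$ takes for sure the action that leads to $I$.
\item For each $m\ne n$, nature included, each $J\in\mathcal I_m$ compatible with $I$, and each $a\in A(J)$,
\begin{equation}\label{eq:freq}
\overline\sigma^I_m(a,J)=
\frac{\mu[\sigma]\big(\text{the play meets $I$ and takes $a$ at $F(J)$}\big)}
{\mu[\sigma]\big(\text{the play meets $I$ and $F(J)$}\big)}
\end{equation}
whenever the denominator is positive.
\item For each such $m$, $\overline\sigma^I_m$ is coarse.
\end{enumerate}
\end{definition}

An assessment is \textbf{cursed-consistent} if it is a limit of cursed-plausible assessments whose strategy profiles are fully mixed. It is \textbf{locally rational} if, for each $n\in N$ and $I\in\mathcal I_n$, the self-conjecture $\overline\sigma^I_n$ agrees with $\sigma_n$ at $I$ and maximizes
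\begin{equation}\label{eq:objective}
\sum_{h\in I}\mu[\overline\sigma^I](h\mid I)\,u_n(h,\tau,\overline\sigma^I_{-n})
\end{equation}
over $n$'s partial strategies $\tau$ at $I$. An assessment with both properties is a \textbf{sequential cursed equilibrium}.

\subsection{Existence of sequential cursed equilibrium}\label{sec:exist}

We use Brouwer's theorem: a continuous map from a nonempty compact convex subset of Euclidean space to itself has a fixed point.

\begin{theorem}[Cohen and Li]\label{thm:main}
Every finite extensive game of perfect recall has a sequential cursed equilibrium.
\end{theorem}

\begin{proof}
For $I\in\mathcal I_n$, a \textbf{forecast} $x^I$ is any profile of partial strategies at $I$ for nature and the players other than $n$. It need not reach $I$. The families $x=(x^I)_{I\in\mathcal I_N}$ form a finite product of simplices $X$. For $h\in I$, let $\pi(h,x)$ be the product of the probabilities that $x^I$ gives to the moves on the path to $h$ that are not made by $n$, and let $\pi(I,x)\equiv\sum_{h\in I}\pi(h,x)$. For a partial strategy $\tau$ of $n$ at $I$ and an action $a\in A(I)$, define
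\[
U_I(\tau,x)\equiv\sum_{h\in I}\pi(h,x)\,u_n(h,\tau,x^I),
\qquad
V_I(a,x)\equiv\max_{\tau:\ \tau(a,I)=1}U_I(\tau,x).
\]
As a polynomial on a compact set, $U_I$ is uniformly continuous, so $V_I(a,\cdot)$ is continuous.

\medskip\noindent\textit{Step I: Strategies and forecasts.}
Let $L_k(x)$ be the fully mixed strategy profile that plays $a$ at $I$ with probability proportional to $e^{kV_I(a,x)}$. For fully mixed $\sigma_N$, let $C(\sigma_N)\in X$ be the forecasts given by \eqref{eq:freq}. The denominators there are positive because $I$ and $J$ are compatible, and the ratios sum to one because no play meets $F(J)$ twice. So $C\circ L_k$ maps $X$ continuously to itself, and for $k=1,2,\dots$ Brouwer's theorem gives
\[
x^k=C(\sigma_N^k),\qquad \sigma_N^k=L_k(x^k).
\]
Pass to a subsequence along which $(\sigma^k_N,x^k)$ converges, say to $(\sigma_N,x)$. If $V_I(a,x)<V_I(b,x)$, then
\begin{equation}\label{eq:logit}
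\sigma^k_n(a,I)\le e^{-k\,[V_I(b,x^k)-V_I(a,x^k)]}\longrightarrow0 .
\end{equation}
Thus at $I$, the strategy $\sigma_n$ uses only actions that maximize $V_I(\cdot,x)$.

\medskip\noindent\textit{Step II: Self-conjectures.}
Define a partial strategy $\tau^I$ for $n$ as follows. Before $I$, take the actions that lead to $I$. At $I$, follow $\sigma_n$. After taking $a$ at $I$, follow a partial strategy that attains $V_I(a,x)$. By perfect recall, each information set of $n$ compatible with $I$ receives exactly one instruction. Splitting payoffs according to the action taken at $I$, we have for every $\tau$
\[
U_I(\tau,x)\le\sum_a\tau(a,I)\,V_I(a,x)\le\sum_a\sigma_n(a,I)\,V_I(a,x)=U_I(\tau^I,x).
\]
Set $\overline\sigma^I\equiv(\tau^I,x^I)$ and $\overline\sigma^{I,k}\equiv(\tau^I,x^{I,k})$, where $x^{I,k}$ is the forecast at $I$ in $x^k$. Since $\tau^I$ takes the actions that lead to $I$, these profiles reach each $h\in I$ with probability $\pi(h,x)$ and $\pi(h,x^k)$ respectively.

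\medskip\noindent\textit{Step III: These profiles are conjectures.}
Given $I$ and $k$, write $\sigma^k=(\sigma^k_N,\sigma_\lambda)$ and choose $h\in I$ with $\mu[\sigma^k](h\mid I)\ge1/|I|$. For any move on the path to $h$ that is not made by $n$, the numerator in \eqref{eq:freq} is at least $\mu[\sigma^k](h)$ and the denominator is at most $\mu[\sigma^k](I)$. So $x^{I,k}$ gives that move probability at least $1/|I|$. The path has fewer than $|H|$ moves, hence
\begin{equation}\label{eq:positive}
\pi(I,x^k)\ge|I|^{-|H|}\ \text{ for all $k$,}\qquad\text{and so}\qquad\pi(I,x)\ge|I|^{-|H|}>0 .
\end{equation}

\medskip
Each assessment $(\sigma^k_N,(\overline\sigma^{I,k})_I)$ is cursed-plausible. Clause 1 holds by the choice of $\tau^I$, Clause 2 holds because $x^k=C(\sigma^k_N)$, and Clause 3 holds because the ratio in \eqref{eq:freq} depends on $J$ only through $F(J)$. Their limit $(\sigma_N,(\overline\sigma^I)_I)$ is therefore cursed-consistent. It is locally rational by Step II, because \eqref{eq:objective} equals $U_I(\tau,x)/\pi(I,x)$.
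\end{proof}

The same self-conjecture serves for every $k$, because cursed-plausibility restricts it only before $I$.\footnote{The August 2023 version of \citet{cohenli} words the definition differently. There, the self-conjecture follows the player's actual strategy from $I$ onward, and optimality is required of a separate partial strategy that agrees with $\sigma_n$ at $I$. The proof covers that version too. Let the self-conjectures follow $\sigma^k_n$ and $\sigma_n$ from $I$ onward, which changes neither \eqref{eq:objective} nor \eqref{eq:positive}, and take $\tau^I$ as the separate partial strategy.} This is why we never need a limit of optimal plans.

\subsection{An extension to partial cursedness}\label{sec:chi}

\citet{cohenli} also allow a player to put weight $\chi\in[0,1]$ on the cursed conjecture and the remaining weight on the Bayesian one. Take fully mixed profiles $\sigma^k_N\to\sigma_N$, with cursed-plausible conjectures $\overline\sigma^{I,k}$. The pair $(\sigma_N,(\sigma^k_N)_k)$ is a \textbf{$\chi$-SCE} if, for each $n\in N$ and $I\in\mathcal I_n$, the limits
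\[
x^I=\lim_k\overline\sigma^{I,k}_{-n},\qquad
\rho^I(h)=\lim_k\mu[\overline\sigma^{I,k}](h\mid I),\qquad
\beta^I(h)=\lim_k\mu[\sigma^k](h\mid I)
\]
exist for all $h\in I$, and some partial strategy that agrees with $\sigma_n$ at $I$ maximizes
\begin{equation}\label{eq:chi}
\chi\sum_{h\in I}\rho^I(h)\,u_n(h,\tau,x^I)+(1-\chi)\sum_{h\in I}\beta^I(h)\,u_n(h,\tau,\sigma_{-n})
\end{equation}
over all of $n$'s partial strategies $\tau$ at $I$.

\begin{theorem}[Cohen and Li]\label{thm:chi}
Every finite extensive game of perfect recall has a $\chi$-SCE, for each $\chi\in[0,1]$.
\end{theorem}

Cohen and Li state this result and note that their argument adapts to it. So does ours: we add the Bayesian beliefs and the actual strategies to the coordinates of the fixed point. Appendix~\ref{app:chi} gives the details.

\section{Discussion}\label{sec:discussion}

We end with three remarks on what the argument does and does not deliver.

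First, it relies on a fixed-point theorem, as one should expect. Suppose that nature does not move and that the players move once, simultaneously. Then \eqref{eq:freq} returns the actual strategies, and the strategy profile of an SCE is a Nash equilibrium. Any proof of Theorem~\ref{thm:main} therefore proves Nash's theorem as well.

Second, it never uses the fact that $\mathcal F$ is the \textit{coarsest} valid partition. It applies unchanged to any valid partition whose cells are unions of information sets. A modeler who prefers to select such cells by hand, as one selects analogy classes in \citet{jehiel2005}, keeps existence.

Third, it is confined to finite games. Finiteness makes the forecasts a finite-dimensional compact set, and it enters the bound \eqref{eq:positive} directly. We make no claim about games with infinitely many actions or an infinite horizon.

\appendix

\section{Remaining proofs}\label{app:proofs}

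\subsection{Proof of Proposition \ref{prop:coarsest}}\label{app:coarsest}

We write the inductive construction of \citet{cohenli} in closed form.\footnote{\citet[Proposition 10]{berker2024} group histories in a similar way to obtain the coarsest perfect-recall refinement of a game. Cohen and Li credit another proof, by Zorn's lemma, to an earlier version of \citet{nagel2025}.} Suppose that player $n$ moves at $h$, having earlier moved at $h_1,\dots,h_\ell$ and taken actions $a_1,\dots,a_\ell$. The \textbf{record} of $h$ is
\[
r(h)\equiv\big(n,\ A(h_1),a_1,\ \dots,\ A(h_\ell),a_\ell,\ A(h)\big),
\]
where $A(\cdot)$ denotes the available actions. Let $\mathcal F$ group the players' histories by record, and leave nature's histories as singletons.

If $r(h)=r(h')$, then $h$ and $h'$ have the same active player, available actions, and earlier own actions. Also $r(h_j)=r(h'_j)$ for each $j$, since these are initial segments of the common record. So $\mathcal F$ is valid.

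Conversely, suppose that $h$ and $h'$ are histories of a player that share a cell of some valid partition. Then $A(h)=A(h')$, and the player has taken the same sequence of actions before each. For each $j$, the histories $h_j$ and $h'_j$ also share a cell, so $A(h_j)=A(h'_j)$. Thus $r(h)=r(h')$, and $\mathcal F$ is coarser than that partition. \qed

\subsection{Proof of Theorem \ref{thm:chi}}\label{app:chi}

Let $Y$ be the set of triples $y=(x,\beta,s_N)$, where $x\in X$, $\beta$ specifies a distribution $\beta^I$ on each $I\in\mathcal I_N$, and $s_N$ is a strategy profile. This is again a finite product of simplices. Writing $s=(s_N,\sigma_\lambda)$, replace $C$ and $U_I$ with
\begin{align*}
C^+(\sigma_N)&\equiv\big(C(\sigma_N),\ (\mu[\sigma](\cdot\mid I))_{I\in\mathcal I_N},\ \sigma_N\big),\\
U^+_I(\tau,y)&\equiv\chi\,U_I(\tau,x)+(1-\chi)\,\pi(I,x)\sum_{h\in I}\beta^I(h)\,u_n(h,\tau,s_{-n}).
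\end{align*}
The map $C^+$ is continuous on fully mixed profiles and $U^+_I$ is a polynomial, so Step I applies on $Y$. Moreover, $U^+_I$ is a weighted sum of continuation payoffs from histories in $I$, with weights that do not depend on $\tau$. It therefore splits according to the action taken at $I$, and Step II applies.

We obtain fully mixed profiles $\sigma^k_N\to\sigma_N$ such that $C^+(\sigma^k_N)$ converges to some $y=(x,\beta,\sigma_N)$. For each $I\in\mathcal I_n$, we also obtain a partial strategy $\tau^I$ that agrees with $\sigma_n$ at $I$ and maximizes $U^+_I(\cdot,y)$. The bound \eqref{eq:positive} used only that $x^k=C(\sigma^k_N)$, so it still holds. Any conjecture at $I$ that is cursed-plausible with $\sigma^k_N$ gives $h\in I$ conditional probability $\pi(h,x^k)/\pi(I,x^k)$, and by \eqref{eq:positive} this converges to $\rho^I(h)=\pi(h,x)/\pi(I,x)$. Hence all the required limits exist, and \eqref{eq:chi} equals $U^+_I(\tau,y)/\pi(I,x)$, which $\tau^I$ maximizes. \qed

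\end{document}
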